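# On Rewards Determined by Their Equilibria in Multi-agent Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent Inverse Reinforcement Learning (MAIRL) is ill-posed when one equilibrium is observed, and multiplicity of equilibria is usually regarded as a further obstacle. We show that in a typical game this multiplicity removes the ambiguity. Fix the discount factor and the numbers of players and states, give each player $m$ actions, take any transition model, and draw independent Gaussian rewards. With probability $1-m^{-\omega(1)}$, the stationary Nash equilibria determine every player's advantage function, at every joint policy, up to one nonnegative factor per state. Polynomially many equilibria suffice. For generic transitions, this identifies the rewards up to scale and potential shaping, and a second environment leaves only scale and an additive constant. With one state, it says that a random normal-form game is determined up to strategic equivalence by its Nash equilibria.

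## 1 Introduction

Inverse Reinforcement Learning (IRL) infers rewards from optimal behavior [Ng and Russell, 2000]. For a single agent, exact optimality reveals little. The optimal policy is generically unique and deterministic, and an open set of rewards explains it. Identification results therefore add entropy regularization or further environments [Cao et al., 2021; Rolland et al., 2022].

Freihaut and Ramponi [2025] showed that games raise an additional difficulty. A reward that explains one Nash equilibrium may have other equilibria whose Nash gap in the true game is of order $(1-\gamma)^{-1}$. They proposed the set of rewards that explain *all* equilibria as a remedy, and left its study to future work. This is our first question:

> **(Q1)** *Which rewards remain feasible when all Nash equilibria are observed?*

We determine this set exactly for typical games with many actions. Apart from rewards that make a player indifferent at some state, every feasible reward has the true best responses, including against policies that are never played in equilibrium. The result holds for any fixed number of players $n\ge2$ and every transition model.

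The same authors obtained identifiability of rewards averaged over the opponent's actions, and of linearly separable rewards. Later work recovers unrestricted payoffs from prescribed variation in the opponents' policies [Liu and Lin, 2026], or lets the learner act in the game [Bergerault et al., 2026]. A passive observer has neither option. This leads to our second question:

> **(Q2)** *Can equilibrium play alone identify the rewards of a general-sum Markov game?*

For typical games it can, without regularization, separability or intervention. The equilibria of the game supply the required variation themselves. Our results are asymptotic in the number of actions and assume that policies are observed exactly. Appendix B discusses related work.

## 2 Preliminaries

We introduce the setting here and collect further notation in Appendix A.

**Markov games.** There are $n\ge2$ players, a set $\mathcal S$ of $S\ge1$ states, a discount factor $\gamma\in[0,1)$ and a known transition model $P$. Each player has action set $[m]=\{1,\dots,m\}$. We regard $P(s,\mathbf a)$ as a row vector in $\mathbb R^{\mathcal S}$. Policies are stationary. At state $s$, player $i$ uses the mixed action $\pi^i_s$, and $\pi_s^{-i}$ is the product distribution of the others. Functions of actions are extended multilinearly to mixed actions.

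**Reward function.** A joint reward is $R=(R^1,\dots,R^n)$ with $R^i:\mathcal S\times[m]^n\to\mathbb R$. We write $R^i(s,a,b)$ and $P(s,a,b)$ when player $i$ plays $a$ and the others play $b$. A *Gaussian reward* has independent $\mathcal N(0,1)$ entries. Since scaling preserves Nash equilibria, this amounts to choosing the direction of each $R^i$ uniformly.

**Value functions and advantages.** For $V=(V^1,\dots,V^n)$ with $V^i\in\mathbb R^{\mathcal S}$, let
$$\Psi_{s,i,a}(\pi,V)=R^i(s,a,\pi_s^{-i})+\gamma P(s,a,\pi_s^{-i})V^i-V^i(s).$$
The value function $V_R^{i,\pi}$ is the unique $V^i$ with $\sum_a\pi^i_s(a)\Psi_{s,i,a}=0$ for all $s$. The *advantage* $A_R^{i,\pi}(s,a)$ is $\Psi_{s,i,a}$ at this value function. It is linear in $R^i$. A reward is *null* if all its advantages vanish at every $\pi$.

**Nash equilibrium.** A policy $\pi$ is a perfect Nash equilibrium if and only if $A_R^{i,\pi}(s,a)\le0$ for all $i,s,a$. Actions in the support then have advantage zero. We denote the set of equilibria by $\Pi^{\mathrm{Nash}}(R)$. An equilibrium is *regular* if all unsupported actions have negative advantage, and the supported coordinates of $\Psi$ have nonsingular Jacobian with respect to $V$ and the policies on that support.

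**Entropy regularized Markov games.** For $\lambda>0$, a fully mixed $\pi$ is a *quantal response equilibrium* ($\lambda$-QRE) if some $V$ satisfies
$$\Psi_{s,i,a}(\pi,V)=\lambda\log\pi^i_s(a)\qquad\text{for all }s,i,a.\tag{1}$$

## 3 Feasible reward set of all equilibria

This section answers (Q1), first for Nash equilibria and then for regularized equilibria.

### 3.1 Observing the set of Nash equilibria

**Definition 3.1.** The feasible reward set of a set $\Pi$ of joint policies is
$$\mathcal R(\Pi)=\{\hat R:\Pi\subseteq\Pi^{\mathrm{Nash}}(\hat R)\}.$$

For $\Pi=\Pi^{\mathrm{Nash}}(R)$, this is Definition 3.5 of Freihaut and Ramponi [2025], with weak equilibrium inequalities and no bound on the rewards.

**Theorem 3.2 (Main theorem).** *Fix $n\ge2$, $S\ge1$, $\gamma\in[0,1)$ and $\theta>0$. There is $m_0$ such that, for every $m\ge m_0$ and every transition model $P$, a Gaussian reward $R$ has the following properties with probability at least $1-m^{-\theta}$.*

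*(a) A reward $\hat R$ belongs to $\mathcal R(\Pi^{\mathrm{Nash}}(R))$ if and only if there are numbers $\alpha^i(s)\ge0$ such that*
$$A^{i,\pi}_{\hat R}(s,a)=\alpha^i(s)\,A^{i,\pi}_R(s,a)\qquad\text{for all }i,s,a\text{ and all joint policies }\pi.\tag{2}$$

*(b) Some set $\Pi_0$ of at most $nSm^n$ regular equilibria satisfies $\mathcal R(\Pi_0)=\mathcal R(\Pi^{\mathrm{Nash}}(R))$.*

The factors must be allowed to depend on the state, since $P$ may make every state absorbing. The probability cannot be one, because games in which every player has a strictly dominant action contain an open set. The theorem is also false for $n=1$.

**Consequence for the Nash gap.** Call $\hat R$ *nondegenerate* if, for each $i$ and $s$, some advantage $A^{i,\pi}_{\hat R}(s,a)$ is nonzero. This forces every factor in (2) to be positive, which gives the following.

**Corollary 3.3.** *On the event of Theorem 3.2, every nondegenerate feasible reward has exactly the same Nash equilibria as $R$. In particular, each of its equilibria has Nash gap zero in the true game.*

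**Number of observations.** For fixed $n$ and $S$, part (b) is within a factor $O(m)$ of the best possible.

**Proposition 3.4.** *Let $m\ge3$, let $R$ be any reward, and let $\Pi\subseteq\Pi^{\mathrm{Nash}}(R)$ have fewer than $m^{n-1}$ elements. Then some $\hat R\in\mathcal R(\Pi)$ does not satisfy (2) for any choice of factors.*

**Equilibria through prescribed actions.** A large number of equilibria would not by itself prove Theorem 3.2. They must use every joint action, and their constraints must be sufficiently independent. Our main probabilistic result gives control over their supports.

**Proposition 3.5.** *Fix $n,S,\gamma,\theta$ as above. There is a constant $K$ such that, with $k=\lceil K\log m/\log\log m\rceil$, the following holds for all large $m$ and every $P$ with probability at least $1-m^{-\theta}$.*

*At each state $s$, choose any sets $C_{1,s},\dots,C_{n,s}\subset[m]$ of sizes $3n-2,4,\dots,4$, and any set $E_s\subset[m]$ of size at most $(\log m)^2$. Then there is a regular equilibrium whose supports at each $s$ are*
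$$C_{1,s}\cup I_s,\quad C_{2,s}\cup J_s,\quad C_{3,s},\ \dots,\ C_{n,s},$$
*where $|I_s|=|J_s|=k$, $I_s\cap(C_{1,s}\cup E_s)=\emptyset$ and $J_s\cap C_{2,s}=\emptyset$.*

The proof has the following idea. Supports of size $k$ give about $m^K$ equilibria of each one-shot game. Prescribing a bounded number of actions, and prescribing the payoffs to polynomial accuracy, costs only a fixed power of $m$. We can therefore give each player almost the same payoff in all states. The continuation values are then almost constant, and the transitions become a small perturbation.

To deduce Theorem 3.2, we use the sets $E_s$ to choose equilibria one at a time, each depending on reward entries that the earlier ones did not use. Bertini's theorem shows that each adds an independent constraint until (2) is forced.

### 3.2 Observing the set of regularized equilibria

Weak regularization preserves this information and also fixes the scale.

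**Theorem 3.6.** *On the event of Theorem 3.2, there is $\lambda_0>0$, depending on the game, such that the following holds for $0<\lambda<\lambda_0$. Every $\lambda$-QRE of $R$ is a $\lambda$-QRE of $\hat R$ if and only if $\hat R-R$ is null.*

The proof and Proposition 3.4 give at least $m^{n-1}$ distinct QREs. Thus weak regularization does not make the equilibrium of a typical general-sum game unique. This explains how the theorem avoids the underdetermined system that Freihaut and Ramponi [2025] obtain from a single QRE.

## 4 Identifiability from equilibrium play

We now answer (Q2) by turning (2) into a formula for the reward. Call $P$ *responsive* if, for each player, at least two states $s$ have a joint action $b_s$ of the others such that the vectors $P(s,a,b_s)$, $a\in[m]$, span $\mathbb R^{\mathcal S}$. Almost every $P$ is responsive when $m\ge S\ge2$.

**Theorem 4.1 (One environment).** *Almost surely on the event of Theorem 3.2, the feasible rewards are exactly the following, with $\alpha^i\ge0$.*

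*(a) If $S=1$, they are $\hat R^i(a,b)=\alpha^iR^i(a,b)+c^i(b)$ for arbitrary functions $c^i$.*

*(b) If $\gamma>0$ and $P$ is responsive, they are*
$$\hat R^i(s,\mathbf a)=\alpha^iR^i(s,\mathbf a)+\Phi^i(s)-\gamma P(s,\mathbf a)\Phi^i,\qquad\Phi^i\in\mathbb R^{\mathcal S}.$$

Positive scaling and potential shaping [Ng et al., 1999] preserve all best responses, so one environment cannot reveal more. A second one removes the shaping. Call $P,P'$ *distinguishing* if
$$\Phi(s)-\gamma P(s,\mathbf a)\Phi=\Phi'(s)-\gamma P'(s,\mathbf a)\Phi'\quad\text{for all }s,\mathbf a$$
forces $\Phi$ to be constant. This is the rank condition of Rolland et al. [2022], applied to joint actions.

**Corollary 4.2 (Two environments).** *Let $\gamma>0$, and let $P,P'$ be responsive and distinguishing. For $m\ge m_0$, with probability at least $1-2m^{-\theta}$, every reward that explains all Nash equilibria in both environments has the form $\hat R^i=\alpha^iR^i+c^i$, with constants $\alpha^i\ge0$ and $c^i$. If it instead explains all $\lambda$-QREs for a sufficiently small $\lambda$, the same holds with $\alpha^i=1$.*

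If no $\hat R^i$ is constant, such a reward has the true Nash equilibria under every transition model and discount factor.

## 5 Conclusion and future work

We characterized the feasible reward set of all equilibria for typical Markov games with many actions. In this regime, exact equilibrium behavior identifies the players' incentives, although exact optimal behavior fails to do so for one agent. Three questions remain open.

**Noisy observations.** We do not bound the condition number of the identifying linear system. We also do not show that randomly sampled equilibria suffice. Both matter for sample complexity.

**Many states.** Our threshold $m_0$ is large and depends on $S$. It would be useful to know how fast $S$ may grow with $m$.

**Correlated rewards.** Generic two-player zero-sum games have one equilibrium, so Proposition 3.4 rules out identification. How much negative correlation between the players' rewards can Theorem 3.2 tolerate?

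## References

- V. Aguirregabiria and P. Mira. Identification of games of incomplete information with multiple equilibria and unobserved heterogeneity. *Quantitative Economics*, 2019.
- A. Alanqary, Z. Baba, M. Wu and A. M. Bayen. Learning to recommend in unknown games. arXiv:2602.16998, 2026.
- J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.
- I. Bárány, S. Vempala and A. Vetta. Nash equilibria in random games. *Random Structures & Algorithms*, 2007.
- A. Barbara, R. Poiani, M. Bernasconi and A. Celli. Optimal rates for feasible payoff set estimation in games. arXiv:2602.04397, 2026.
- J. Berg and M. Weigt. Entropy and typical properties of Nash equilibria in two-player games. *Europhysics Letters*, 1999.
- A. Bergerault, C. Kone and G. Ramponi. Learning rewards in strategic games. arXiv:2610.21912, 2026.
- H. Cao, S. N. Cohen and Ł. Szpruch. Identifiability in inverse reinforcement learning. *NeurIPS*, 2021.
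- Á. de Paula. Econometric analysis of games with multiple equilibria. *Annual Review of Economics*, 2013.
- T. Freihaut and G. Ramponi. On feasible rewards in multi-agent inverse reinforcement learning. *NeurIPS*, 2025. arXiv:2411.15046.
- J. Fu, A. Tacchetti, J. Perolat and Y. Bachrach. Evaluating strategic structures in multi-agent inverse reinforcement learning. *JAIR*, 2021.
- J. Liao, Z. Zhu, E. Fang, Z. Yang and V. Tarokh. Decoding rewards in competitive games: Inverse game theory with entropy regularization. *ICML*, 2025.
- H. Liu and Z. Lin. What variation identifies payoffs in a dynamic game? arXiv:2609.14069, 2026.
- A. McLennan. The expected number of Nash equilibria of a normal form game. *Econometrica*, 2005.
- A. McLennan and J. Berg. Asymptotic expected number of Nash equilibria of two-player normal form games. *Games and Economic Behavior*, 2005.
- A. M. Metelli, G. Ramponi, A. Concetti and M. Restelli. Provably efficient learning of transferable rewards. *ICML*, 2021.
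- A. Y. Ng, D. Harada and S. Russell. Policy invariance under reward transformations. *ICML*, 1999.
- A. Y. Ng and S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.
- P. Rolland, L. Viano, N. Schürhoff, B. Nikolov and V. Cevher. Identifiability and generalizability from multiple experts in inverse reinforcement learning. *NeurIPS*, 2022.
- A. Schinzel. *Polynomials with Special Regard to Reducibility*. Cambridge University Press, 2000.
- A. Sweeting. The strategic timing incentives of commercial radio stations: An empirical analysis using multiple equilibria. *RAND Journal of Economics*, 2009.

# Contents of Appendix

Appendices A and B give notation and related work. Appendix C proves Proposition 3.5. Appendices D and E prove the remaining results of Sections 3 and 4. Appendix F collects three general tools.

## A Notation and Symbols

Throughout, $\ell=\log m$, $r=3n-2$ and $\kappa=r+4(n-1)$. The norm $\|\cdot\|$ is Euclidean, $e_s$ is a unit row vector, and $\varphi$ is the standard normal density. Volumes and Jacobians on a simplex use orthonormal coordinates on its affine hull. For a square matrix $B$, let $\operatorname{Had}(B)$ be the product of its row norms, so that $|\det B|\le\operatorname{Had}(B)$.

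We write $u\lesssim u'$ for $u\le m^{o(1)}u'$. Implicit constants, positive constants $c$ and $o(1)$ terms may depend on $n,S,\gamma,\theta$, but never on $P$.

## B Related Work

**Identifiability in IRL.** Metelli et al. [2021] study the feasible reward set of a single agent. Cao et al. [2021] show that one entropy regularized policy identifies a reward up to shaping. They and Rolland et al. [2022] give conditions under which a second environment leaves only a constant. The step from Theorem 4.1 to Corollary 4.2 follows their argument.

**Multi-agent IRL and inverse games.** Fu et al. [2021] and Freihaut and Ramponi [2025] show the limits of observing one equilibrium. Barbara et al. [2026] give optimal rates for estimating the feasible payoff set of one equilibrium. Liao et al. [2025] identify linearly parametrized zero-sum rewards from a QRE under a rank condition. Bergerault et al. [2026] and Alanqary et al. [2026] learn payoffs by choosing leader policies or recommendations.

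The closest result for unrestricted dynamic payoffs is due to Liu and Lin [2026]. Under a known smooth choice model, they count the transition models and opponent policies needed for identification, and construct designs attaining these counts. Proposition 3.4 is a dimension count of the same kind. Their designs prescribe the opponents' policies, whereas ours must arise in equilibria of the one unknown game.

The idea that multiple equilibria can aid identification comes from econometrics [Sweeting, 2009; de Paula, 2013; Aguirregabiria and Mira, 2019]. Those identification arguments use private payoff shocks and conditions on the variation present in the data. Here we prove that enough variation exists.

**Random games.** McLennan [2005] gives integral formulas for the expected number of equilibria with a given support. Berg and Weigt [1999] and McLennan and Berg [2005] study the exponential growth of this count for two players. Bárány et al. [2007] use moment methods to find equilibria of small support. Appendix C follows this moment approach, while also prescribing actions and payoffs and allowing arbitrary transitions.

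## C Proof of Proposition 3.5

The proof has four steps:

1. We define a class of equilibria of the one-shot game at each state.
2. We estimate their Jacobians.
3. We compute two moments of their number.
4. We combine them into equilibria of the Markov game.

We may assume that $\theta$ is an integer. Set
$$G=5(\kappa+\theta+2),\quad D=8(S\kappa+\theta+3),\quad H=2D+4,\quad K=nH+80(\kappa+1),\quad\eta=m^{-H}.$$
Define $\tau>0$ by $\varphi(\tau)=\tau k/m$, so that $\tau^2=(2+o(1))\ell$. The choice of $k$ gives
$$e^{O(k)}\lesssim1,\qquad(\ell/k)^{O(k)}\lesssim1,\qquad\ell^{O(1)}\lesssim1,\qquad\tau^{2k}=m^{K+o(1)}.\tag{3}$$

### C.1 Stage solutions

Fix a state and suppress it in the notation. A *core* is a list $(C_1,\dots,C_n)$ of sets of sizes $r,4,\dots,4$. Its *core entries* are all entries of all $R^j$ at joint actions with $a_1\in C_1$ and $a_2\in C_2$. In C.1–C.3 we condition on these entries and assume that their absolute values are at most $\ell$. All estimates are uniform in them.

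A *candidate* $\xi=(I,J)$ consists of $k$-element sets $I\subset[m]\setminus C_1$ and $J\subset[m]\setminus C_2$. Its supports are $T_1=C_1\cup I$, $T_2=C_2\cup J$ and $T_j=C_j$ for $j\ge3$. The sizes satisfy
$$|T_1|-1=\sum_{j\ge2}(|T_j|-1)=k+r-1.\tag{4}$$

Let $\mathcal X$ be the set of distributions $x$ on $T_1$ with weights in $(1/m,2/m)$ on $C_1$, weights in $(1/(2k),2/k)$ on $I$, and
$$\beta_1<\|x\|^2<\beta_1(1+1/\ell).$$
Define $\mathcal Y$ in the same way on $T_2$, using a number $\beta_2$.

**Lemma C.1.** *There are $\beta_1,\beta_2\in[1/(2k),2/k]$, independent of the state, core and candidate, such that $\operatorname{vol}\mathcal X\gtrsim m^{-r}k^{-k}$ and $\operatorname{vol}\mathcal Y\gtrsim m^{-4}k^{-k}$. Moreover, if $y$ is uniform on $\mathcal Y$ and $u\in\mathbb R^J$ is any vector, then*
$$\mathbb E\big[(\sqrt k\operatorname{dist}(y_J,\mathbb Ru))^{-(k-3)}\big]\lesssim1.$$
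*The same bound holds for $x_I$ with $x$ uniform on $\mathcal X$.*

*Proof.* We treat $\mathcal Y$, first without the norm constraint. Choose the core weights freely, leaving mass $1-O(1/m)$ for $J$. Choose $k-1$ weights on $J$ uniformly within $1/(4k)$ of an equal share of this mass. The sum of their deviations is symmetric and unimodal. Hence the last weight is also within $1/(4k)$ of that share with probability at least $1/k$. The volume is therefore at least $m^{-4}(2k)^{-(k-1)}/k$. The range $[1/(2k),2/k]$ of $\|y\|^2$ is covered by $O(\ell)$ intervals of ratio $1+1/\ell$. Choose the one with the largest volume.

For fixed core weights, $y_J$ lies in a hyperplane and in a ball of radius $2/\sqrt k$. The part within $\varepsilon/\sqrt k$ of $\mathbb Ru$ is contained in a cylinder of length $4/\sqrt k$, whose cross-section is a $(k-2)$-ball of radius $\varepsilon/\sqrt k$. Its volume is $\lesssim k^{-k}\varepsilon^{k-2}$. Thus $\mathbb P(\sqrt k\operatorname{dist}(y_J,\mathbb Ru)\le\varepsilon)\lesssim\varepsilon^{k-2}$, and integration gives the claim. ∎

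Put $\beta_j=1/4$ for $j\ge3$, and let
$$\sigma_j=\prod_{i\ne j}\sqrt{\beta_i},\qquad\bar v_j=\tau\sigma_j.$$
Then $\sigma_1,\sigma_2=\Theta(k^{-1/2})$, and $\sigma_j=\Theta(1/k)$ for $j\ge3$. Let $\Omega_\xi$ be the set of points $\omega=(\pi,v)$ such that:

- $x=\pi^1\in\mathcal X$ and $y=\pi^2\in\mathcal Y$;
- for $j\ge3$, $\pi^j$ is a distribution on $C_j$ with $|\pi^j(a)-1/4|<1/\ell$;
- $|v_j-\bar v_j|<\eta$ for all $j$.

Define $F_{j,a}(\omega)=R^j(a,\pi^{-j})-v_j$ for $a\in T_j$. This is a square system. Let $\pi_\circ$ be $\pi$ with the core weights of players 1 and 2 set to zero.

**Definition C.2.** A *stage solution* for $\xi$ is a nonsingular zero of $F$ in $\Omega_\xi$ such that
$$R^j(a,\pi_\circ^{-j})<v_j-m^{-1/2}\qquad\text{for all }j\text{ and }a\notin T_j.\tag{5}$$
Let $N_\xi$ be the number of stage solutions.

Besides core entries, this definition uses only:

- entries of $R^1$ with $a_2\in J$ or $(a_1,a_2)\in I\times C_2$;
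- entries of $R^2$ with $a_1\in I$ or $(a_1,a_2)\in C_1\times J$;
- entries of $R^j$, $j\ge3$, with $(a_1,a_2)\in T_1\times T_2$.

Consequently, candidates with $I\cap I'=J\cap J'=\emptyset$ use disjoint sets of non-core entries.

For $a\in T_j$, write
$$F_{j,a}(\omega)=\langle g_{j,a},u_{j,a}\rangle+O(\ell/m)-v_j.$$
Here the $g_{j,a}$ are independent standard Gaussian vectors formed from the non-core entries of $R^j(a,\cdot)$. The vector $u_{j,a}$ is $\pi^{-j}$ with the coordinates of core entries deleted, and the error term is deterministic. We have $\|u_{j,a}\|=\sigma_j(1+O(1/\ell))$. Therefore
$$F_{j,a}(\omega)=0\iff\langle g_{j,a},u_{j,a}\rangle/\|u_{j,a}\|=t,\quad\text{for a deterministic }t=\tau+O(1/\tau).\tag{6}$$
In particular, the density of $F_{j,a}(\omega)$ at zero is $\Theta(\varphi(\tau)/\sigma_j)$. All estimates below remain valid if zero is replaced by a level whose coordinates are at most $1/m$ in absolute value. This allows us to apply Lemma F.1(b).

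### C.2 Jacobians

Choose a core, a candidate and a point $\omega_s=(\pi_s,v_s)$ of its region at every state. Let $\bar V^j$ be the constant function $\bar v_j/(1-\gamma)$. Let $\mathcal J$ be the Jacobian of the supported coordinates of $\Psi$ at $(\pi,\bar V)$.

Since $\bar V^j$ is constant, row $(s,j,a)$ of $\mathcal J$ consists of the gradient of $R^j(s,a,\pi_s^{-j})$ in the policy columns and $\gamma P(s,a,\pi_s^{-j})-e_s$ in the columns of $V^j$. For $S=1$ and $\gamma=0$, it is the Jacobian $\mathrm dF$ of the stage system. The next lemma thus covers both matrices.

**Lemma C.3.** *Conditionally on the stage equations holding at every $\omega_s$,*
$$\mathbb E\operatorname{Had}(\mathcal J)^2\lesssim k^{2kS},\qquad\mathbb E|\det\mathcal J|^{-1/2}\lesssim k^{-kS/2}.$$

*Proof.* The rows remain independent Gaussian vectors after conditioning. The differential of $\pi\mapsto u_{j,a}$ has norm at most $\sqrt n$ and rank $O(k)$. So if $g_{j,a}$ has conditional covariance at most the identity and a conditional mean of squared norm $Q$, then
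$$\mathbb E\|\text{row}\|^2=O(\ell+Q).\tag{7}$$
For the $O(1)$ rows that involve core entries, there is an extra factor $\ell$. Here $Q=O(\ell)$ by (6). There are $2kS+O(1)$ rows, so (3) gives the first bound.

For the second bound, choose one core action for each $(s,j)$ as a reference row, and condition on these rows. Their value columns form $n$ diagonal blocks $\gamma P_j-\mathrm{Id}$, with $P_j$ stochastic. The determinant of this part has absolute value at least $(1-\gamma)^{nS}$. Use the reference rows to eliminate the value columns from the other rows. This changes only the means of those rows.

The rows of player 1 have no entries in player 1's policy columns. By (4), the remaining determinant therefore factors into two square determinants:

- player 1's rows against the other players' policy columns;
- the other players' rows against player 1's policy columns.

Each of the two matrices is a deterministic matrix plus Gaussian noise that is block diagonal over the states. The $2S$ noise blocks are independent. Each has $k$ rows indexed by $I$ or $J$, and $r-1$ rows indexed by core actions.

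The conditional variance of row $(j,a)$ in a tangent direction $h$ is $\operatorname{dist}(\partial_hu_{j,a},\mathbb Ru_{j,a})^2$. If $u$ is a nonzero nonnegative vector on a set $T$ and $h\in\mathbb R^T$ sums to zero, then
$$\operatorname{dist}(h,\mathbb Ru)^2\ge\frac{\|u\|_1^2}{|T|\,\|u\|^2}\|h\|^2.$$
Indeed, the fraction is the squared cosine between $u$ and the all-ones vector, which is orthogonal to $h$. This fraction is at least $c$ for every $\pi^j$, and for $x_I$ and $y_J$. Also, variations of distinct factors of a tensor product are orthogonal after projecting away the product itself. We obtain these lower bounds on the variances:

- Rows indexed by $I$ have variance at least $c\|h_2\|^2+(c/k)\sum_{j\ge3}\|h_j\|^2$.
- Rows indexed by $J$ have variance at least $c\|h_1\|^2$.
- Core rows have variance at least $(c/k)\|h\|^2$ on a subspace of dimension $k-1$. It consists of the directions supported on $J$ in the first matrix, and on $I$ in the second.

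Multiply $O(1)$ rows and columns by $\sqrt k$. Lemma F.3 then gives $\mathbb E|\det B|^{-1/2}\lesssim k^{-k/4}$ for each noise block plus an arbitrary deterministic matrix. Take successive Schur complements over the states. Each is the next noise block plus a function of the earlier blocks. Iterating conditional expectations over the $2S$ blocks proves the second bound. ∎

### C.3 Two moments

Let $m'=\lfloor(m-r)/G\rfloor$. Fix $G$ disjoint sets of $m'$ non-core actions for player 1, and likewise for player 2. The $i$-th *group* consists of the candidates with $I$ and $J$ contained in the respective $i$-th sets. Different groups use disjoint non-core entries. Define
$$p=\operatorname{vol}(\Omega_\xi)\,k^k\prod_j\big(\varphi(\tau)/\sigma_j\big)^{|T_j|},\qquad M=\binom{m'}k^2p.$$
Lemma C.1 gives $p\gtrsim m^{-2\kappa-nH}\varphi(\tau)^{2k}$. Since $\binom{m'}k\gtrsim(m/k)^k$, we get
$$M\gtrsim m^{-2\kappa-nH}\tau^{2k},\qquad\text{and hence }M\ge m^{r+4}.\tag{8}$$

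**Lemma C.4.** *We have $p\lesssim\mathbb EN_\xi\lesssim p$.*

*Proof.* The variables in (5) are independent of $F$. For fixed $\omega$, condition (5) asks at most $nm$ independent standard normals to lie below levels $\tau+O(1/\tau)$. Each fails with probability $O(\varphi(\tau)/\tau)=O(k/m)$. Thus (5) has probability at least $e^{-O(k)}$.

By Lemma C.3 and Jensen's inequality, $\mathbb E[|\det\mathrm dF|\mid F(\omega)=0]=m^{o(1)}k^k$. Now condition on the variables in (5), apply Lemma F.1(a), and use (6). ∎

**Lemma C.5.** *Summing over the ordered pairs in one group with $I\cap I'\ne\emptyset$ or $J\cap J'\ne\emptyset$,*
$$\sum_{\xi,\xi'}\mathbb E[N_\xi N_{\xi'}]\lesssim m^{-1/2}M^2.$$

*Proof.* Put $w_1=|I\cap I'|$, $w_2=|J\cap J'|$ and $w=w_1+w_2\ge1$.

*Nearly equal candidates.* For each $\xi$, there are $\lesssim m^{r+2}$ candidates with $w\ge2k-r-2$. Bézout's theorem bounds the number of nonsingular zeros, giving $N_{\xi'}\le n^{2k+O(1)}\lesssim1$. These pairs contribute $\lesssim m^{r+2}M\le M^2/m$, by (8). From now on assume $w\le2k-r-3$.

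*The two-point density.* Apply Lemma F.1(b) to the two systems together on $\Omega_\xi\times\Omega_{\xi'}$, and bound both determinants by the products of their row norms. The integrand then factors over the pairs $(j,a)$. A pair used by just one candidate contributes $O(\sqrt\ell\,\varphi(\tau)/\sigma_j)$.

There are $w+\kappa$ common pairs. For one of them, let $\rho\ge0$ be the cosine between $u_{j,a}$ and $u'_{j,a}$, and let $t,t'$ be the levels in (6). The joint density is $O(\sigma_j^{-2}(1-\rho^2)^{-1/2}e^{-Q/2})$, where
$$Q=\frac{(t+t')^2}{2(1+\rho)}+\frac{(t-t')^2}{2(1-\rho)}\ge\frac{2\tau^2}{1+\rho}-O(1).$$
The conditional mean of $g_{j,a}$ has squared norm $Q$. By (7), the expected product of the two row norms is $O(\ell+Q)$, with an extra factor $\ell$ for core rows. The function $(\ell+Q)e^{-Q/2}$ decreases in $Q$. Also $e^{\tau^2/2}\le m/(\tau k)$. It follows that
$$\mathbb E[N_\xi N_{\xi'}]\lesssim p^2\,\mathbb E_{\omega,\omega'}\prod_{\text{common }(j,a)}(1-\rho^2)^{-1/2}\Big(\frac m{\tau k}\Big)^{2\rho/(1+\rho)},\tag{9}$$
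where $\omega,\omega'$ are independent and uniform on their regions.

*The singular factors.* Extend mixed actions by zero outside their supports, and set
$$\varepsilon_y=\sqrt k\operatorname{dist}(y'_{J'},\mathbb Ry_{J'}),\qquad\varepsilon_x=\sqrt k\operatorname{dist}(x'_{I'},\mathbb Rx_{I'}).$$
Both are at most 2 and are positive almost everywhere. The cosine between tensor products is the product of the cosines between their factors. Hence the $w_1+r$ common rows of player 1 have $\sqrt{1-\rho^2}\ge c\varepsilon_y$. Likewise, the $w_2+4$ common rows of player 2 have $\sqrt{1-\rho^2}\ge c\varepsilon_x$. The $O(1)$ rows of the other players have $\sqrt{1-\rho^2}\ge c/k$, because some element of $I'\times J'$ lies outside $T_1\times T_2$.

If $J=J'$, then $w_1+r\le k-3$. If $J\ne J'$, then $\varepsilon_y\ge1/(2\sqrt k)$. In both cases $\varepsilon_y^{-(w_1+r)}\lesssim\varepsilon_y^{-(k-3)}$. The same argument applies to $\varepsilon_x$, as $r\ge4$. Since $x'$ and $y'$ are independent, Lemma C.1 shows that the product of the singular factors in (9) has mean $\lesssim1$.

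*Summation.* The bounds on the weights give $\rho\le5w/k$ for every common row. Thus
$$\mathbb E[N_\xi N_{\xi'}]\lesssim p^2\Big(\frac m{\tau k}\Big)^{(w+\kappa)\min(1,\,10w/k)}.$$
The fraction of pairs with given $(w_1,w_2)$ is at most $4^k(k/m')^w\lesssim(k/m)^w$. For $w\le k/40$, their total contribution is therefore
$$\lesssim M^2(k/m)^{w/2}\lesssim M^2m^{-1/2}.$$
For $w>k/40$, it is
$$\lesssim M^2m^\kappa\tau^{-k/40}\lesssim M^2m^{\kappa-K/80}\le M^2/m.$$
There are only $O(k^2)$ values of $(w_1,w_2)$, which completes the proof. ∎

Let $N$ be the number of stage solutions in a group, and $\mu=\mathbb EN=m^{o(1)}M$. Let $N(a)$ count those with $a\in I$. Call the group *good* if
$$N\ge\mu/2\qquad\text{and}\qquad\max_aN(a)\le m^{-1/8}\mu.$$
Disjoint candidates are independent, so Lemma C.5 gives $\operatorname{Var}N\lesssim m^{-1/2}\mu^2$. It also gives $\mathbb E\sum_aN(a)^2\lesssim m^{-1/2}\mu^2$. By Chebyshev's and Markov's inequalities, a group is good with probability at least $1-m^{-1/5}$.

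### C.4 From stage solutions to Markov equilibria

*Proof of Proposition 3.5.* Call a tuple $(\omega_s)_{s\in\mathcal S}$ of stage solutions *bad* if its matrix $\mathcal J$ has a singular value below $m^{-D}$. Consider three events.

1. All reward entries have absolute value at most $\ell$.
2. Every core at every state has a good group.
3. For every choice of a core and a group at each state, there are at most $M^S/m$ bad tuples.

The first event fails with probability $m^{-\omega(1)}$. The groups of a core are conditionally independent. So the probability that the first event holds and the second fails is at most $Sm^\kappa m^{-G/5}=Sm^{-\theta-2}$.

For the third event, each row of $\mathcal J$ has norm at least $1-\gamma$. Cramer's rule gives $\|\mathcal J^{-1}\|\le O(k)\operatorname{Had}(\mathcal J)/|\det\mathcal J|$. By Lemma C.3 and Cauchy–Schwarz, $\mathbb E\|\mathcal J^{-1}\|^{1/4}\lesssim1$ conditionally on the stage equations. The conditional probability of being bad is thus $\lesssim m^{-D/4}$.

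Apply Lemma F.1(b) to the product of the $S$ stage systems. Cauchy–Schwarz and Lemma C.3 bound the expected number of bad tuples by $\lesssim M^Sm^{-D/8}$. Use Markov's inequality and a union bound over at most $G^Sm^{S\kappa}$ choices. The probability that the first event holds and the third fails is $\lesssim m^{-\theta-2}$. All three events therefore hold with probability at least $1-m^{-\theta}$.

Assume they hold, and let the cores and the sets $E_s$ be given. Choose a good group at each state. Among the resulting tuples, the fraction with $I_s\cap E_s\ne\emptyset$ for some $s$ is at most $2S\ell^2m^{-1/8}$. The fraction of bad tuples is $\lesssim1/m$. Choose a tuple of neither kind.

At $(\pi,\bar V)$, each supported coordinate of $\Psi$ equals $v_{s,j}-\bar v_j$. So the supported system has residual of norm at most $m\eta$. On the unit ball around this point, the first two derivatives of the supported system, and of each unsupported coordinate, have norm $\ell^{O(1)}\le m$.

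Let $\delta=2m^{D+1}\eta=2m^{-D-3}$, and consider the map $\zeta\mapsto\zeta-\mathcal J^{-1}\Psi(\zeta)$ of the supported system on the $\delta$-ball around $(\pi,\bar V)$. It moves the center by at most $\delta/2$ and has Lipschitz constant at most $m^{D+1}\delta<1/2$. Its fixed point is a nonsingular zero of the supported system.

All supported weights stay positive, since they were at least $1/m$. By (5), every unsupported coordinate of $\Psi$ at the fixed point is at most
$$-m^{-1/2}+O(\ell/m)+\eta+m\delta<0.$$
The supported equations imply that the value coordinates are the value functions of the policy. The fixed point is therefore a regular equilibrium with the required supports. ∎

## D Proofs of Section 3

### D.1 Identifying one advantage

Consider player 1 and drop the player index. Write a joint policy as $(x,z)$, where $z=(z_s^j)_{s\in\mathcal S,\,j\ge2}$ and $z_s(b)=\prod_{j\ge2}z_s^j(b_j)$. Let $P^{x,z}$ be the induced transition matrix. Taking a Schur complement gives
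$$\det(\mathrm{Id}-\gamma P^{x,z})\,A_R^{(x,z)}(s_0,a_0)=\det\begin{pmatrix}\big(e_s-\gamma P(s,x_s,z_s)\big)_{s\in\mathcal S}&\big(R(s,x_s,z_s)\big)_{s\in\mathcal S}\\ e_{s_0}-\gamma P(s_0,a_0,z_{s_0})&R(s_0,a_0,z_{s_0})\end{pmatrix}.\tag{10}$$
Extend each entire row multilinearly from pure actions. Then (10) is linear in each $x_s$, and homogeneous of degree at most two in each $z_s^j$.

Fix a deterministic policy $d$ of player 1, a state $s_0$ and an action $a_0\ne d(s_0)$. Let $f_R(z)$ be (10) with $x=d$. Call a pair $(s,a)$ a *row*. The rows $(s,d(s))$ and $(s_0,a_0)$ are *distinguished*. The polynomial $f_R$ depends linearly on the $L=(S+1)m^{n-1}$ entries of these rows, and on no other entries.

A *pattern* is a list of supports $(T_{j,s})$ with the sizes in Proposition 3.5 that includes the distinguished rows. Its *face* $X$ is the set of $z$ with exactly these supports. By (4), it has dimension $\nu=S(k+r-1)$, and the pattern has $\nu-1$ undistinguished rows. Its *block* is the set of reward entries at supported joint actions. We say that $z\in X$ *solves* the pattern if
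$$A_R^{(d,z)}(s,a)=0\qquad\text{for all }s\text{ and }a\in T_{1,s}.$$
This condition depends only on the entries in the block.

If $(x,z)$ is an equilibrium with this pattern, player 1's value function is also the value function of $(d,z)$. Thus $z$ solves the pattern. For the same reason, $f_{\hat R}(z)=0$ whenever $\hat R$ gives all supported actions advantage zero at $(x,z)$.

**Lemma D.1.** *For almost every $R$, the following holds. Let $z^1,\dots,z^t$ solve a sequence of patterns. Suppose that each undistinguished row of the last pattern contains an entry that is in the last block and in no earlier block. Then at least one of these statements is true:*

1. *The functional $\hat R\mapsto f_{\hat R}(z^t)$ is outside the span of the functionals $\hat R\mapsto f_{\hat R}(z^u)$, $u<t$.*
2. *Whenever $f_{\hat R}(z^u)=0$ for all $u<t$, the polynomial $f_{\hat R}$ is a scalar multiple of $f_R$ on the last face.*

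*Proof.* There are countably many sequences of patterns, so fix one. We use two generic properties.

First, each pattern almost surely has finitely many solutions. For fixed $z$, solving it imposes $\nu$ independent linear conditions on $R$, one for each row other than $(s,d(s))$. The semialgebraic set of pairs $(R,z)$ therefore has the dimension of the reward space. Almost all its fibers over $R$ are finite.

Second, let $X$ be the last face. For almost every $R$ and every $\hat R$,
$$f_{\hat R}|_X\notin\mathbb Rf_R|_X\quad\Longrightarrow\quad\dim\{z\in X:f_R(z)=f_{\hat R}(z)=0\}\le\nu-2.\tag{11}$$
To see this, let $\mathcal V$ be the space of all polynomials $f_{\hat R}$ on the affine hull of $X$, and let $h$ be their greatest common divisor. Taking $\hat R$ to be the indicator of $(s_0,a_0,b)$ shows that $\mathcal V$ contains $\det(\mathrm{Id}-\gamma P^{d,z})z_{s_0}(b)$. Summing over $b$, it contains the determinant itself. Hence $h$ has no zero on $X$, and the ratios of elements of $\mathcal V$ include all the functions $z_{s_0}(b)$.

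By Lemma F.2, for almost every $R$ the polynomial $f_R/h$ is irreducible. It also has maximal degree in $\mathcal V/h$ for almost every $R$. It is then coprime to every element of $\mathcal V/h$ that is not a scalar multiple of it. This proves (11).

Now select one new entry in each undistinguished row of the last pattern, and condition on all other entries. The selected entries form a Gaussian vector in $\mathbb R^{\nu-1}$. Neither $f_R$ nor the finitely many possible tuples $(z^1,\dots,z^{t-1})$ depend on this vector.

For each tuple that violates statement 2, fix a witness $\hat R$. If statement 1 also fails, then $z^t$ belongs to the set in (11). But $z^t$ determines the selected entries through a rational map. Indeed, each selected entry $(s,a,b)$ occurs in just one equation, with coefficient $z^t_s(b)>0$. The Gaussian vector would thus lie in a semialgebraic set of dimension at most $\nu-2$. This has probability zero. ∎

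**Lemma D.2.** *Almost surely on the event of Proposition 3.5, the following holds for all $d,s_0,a_0$. If $\hat R$ gives advantage zero to every supported action at every regular equilibrium of $R$, then $f_{\hat R}=\alpha f_R$ identically for some $\alpha\in\mathbb R$.*

*Proof.* For each state and each opponent, choose three actions, one of which is action 1. Let $Y$ be the set of policies $z$ supported within these sets. We first prove proportionality on $Y$.

Construct regular equilibria successively, as follows. Suppose that at most $L$ have been chosen. At a state $s$, each supports $(k+4)4^{n-2}$ of the $m^{n-1}$ joint actions of the opponents. Some joint action $b_s$ is therefore supported by only $O(k)$ of them. Let $E_s$ be the union of player 1's supports at $s$ in those equilibria. Then $|E_s|=O(k^2)\le\ell^2$.

For $j\ge2$, choose $C_{j,s}$ to contain the three actions defining $Y$ and the $j$-th component of $b_s$. Let $C_{1,s}$ consist of the distinguished actions at $s$, padded with actions outside $E_s$. Proposition 3.5 supplies the next equilibrium.

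For each of its undistinguished rows $(s,a)$, we have $a\notin E_s$. Hence $(s,a,b_s)$ lies in no earlier block, and Lemma D.1 applies. Its first alternative can occur at most $L$ times. The second therefore occurs within $L+1$ steps. As $Y$ lies in the closure of the corresponding face, $f_{\hat R}=\alpha_Yf_R$ on $Y$.

Every $Y$ contains the policy $z^0$ that always plays action 1, and $f_R(z^0)\ne0$ almost surely. So all $\alpha_Y$ equal one number $\alpha$. Each monomial of $f_{\hat R}-\alpha f_R$ involves at most two actions of each opponent at each state. It therefore survives restriction to some $Y$. By homogeneity, vanishing on $Y$ forces its coefficient to be zero. ∎

### D.2 Proof of Theorem 3.2

Apply Proposition 3.5 with $\theta+1$, with each player in turn in the role of player 1. All $n$ events hold with probability at least $1-m^{-\theta}$. Suppose that $\hat R$ gives advantage zero to all supported actions at all regular equilibria. We first prove (2) with real factors. It suffices to treat player 1.

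*The factor does not depend on the actions compared.* Fix $s$, and fix $d$ at all other states. Let $d_a$ play $a$ at $s$, and put $W_R(a;z)=V_R^{(d_a,z)}(s)$. The difference $W_R(a';z)-W_R(a;z)$ equals $A_R^{(d_a,z)}(s,a')$ times the expected discounted number of visits to $s$ under $(d_{a'},z)$, starting from $s$. This multiplier is positive and does not depend on the reward. Lemma D.2 thus gives constants $\alpha_{aa'}$ with
$$W_{\hat R}(a';z)-W_{\hat R}(a;z)=\alpha_{aa'}\big(W_R(a';z)-W_R(a;z)\big)\quad\text{for all }z.\tag{12}$$

For distinct $a,a',a''$, the functions $W_R(a';\cdot)-W_R(a;\cdot)$ and $W_R(a'';\cdot)-W_R(a;\cdot)$ are almost surely linearly independent. Indeed, evaluate them at two pure policies that differ at $s$. Each of the four resulting numbers contains a reward entry that occurs in none of the other three. Adding (12) around the triangle $a,a',a''$ now shows that its three factors agree. Hence all $\alpha_{aa'}$ have a common value $\alpha$.

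*The factor does not depend on $d$.* For a joint action $b$ of the opponents, let $U_{s,b}\subset\mathbb R^m$ be the span of the $S$ vectors $(P(s'\mid s,a,b))_{a\in[m]}$. It contains the constant vectors. Evaluating the advantage identity at a policy with $z_s=b$ gives
$$\hat R(s,\cdot,b)-\alpha R(s,\cdot,b)\in U_{s,b}.\tag{13}$$
For $m>S$, almost surely $R(s,\cdot,b)\notin U_{s,b}$. So (13) determines $\alpha$, and we may write $\alpha=\alpha(s)$.

*Mixed policies.* For the reward $\hat R-\alpha(s_0)R$, expression (10) vanishes at every deterministic $x$. It is linear in each $x_s$, so it vanishes for all $x$. This proves (2) with real factors.

*Conclusion.* The equalities assumed for $\hat R$ are linear conditions on a space of dimension $nSm^n$. Choose a nonempty set $\Pi_0$ of at most $nSm^n$ regular equilibria whose conditions imply all of them. Every $\hat R\in\mathcal R(\Pi_0)$ then satisfies (2).

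At an equilibrium in $\Pi_0$, each player has an unsupported action at each state. Here we may take $\Pi_0$ to contain one of the equilibria from Proposition 3.5, by choosing it first. That action has negative advantage under $R$ and nonpositive advantage under $\hat R$. Therefore $\alpha^i(s)\ge0$. Conversely, (2) with nonnegative factors makes every equilibrium of $R$ an equilibrium of $\hat R$. This proves both parts. ∎

### D.3 Proof of Proposition 3.4

Require that a perturbation $\Delta$ of player 1's reward have advantage zero for all actions at each $\pi\in\Pi$. Advantages average to zero under $\pi$, so this imposes at most $S(m-1)|\Pi|$ linear conditions. Adding any such $\Delta$ to $R^1$ preserves feasibility. The feasible choices of $\hat R^1$ thus contain an affine space of dimension at least
$$Sm^n-S(m-1)(m^{n-1}-1)=Sm^{n-1}+S(m-1).$$
A reward $\hat R^1$ satisfying (2) is determined linearly by its $S$ factors and its entries at action 1. This follows by applying (2) to pure policies in which player 1 always plays action 1. Such rewards lie in a space of dimension at most $Sm^{n-1}+S$, which is smaller for $m\ge3$. ∎

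### D.4 Proof of Theorem 3.6

Fix $\pi\in\Pi_0$, and regard a nearby policy $\tilde\pi$ and $V$ as unknowns. Keep equation (1) for the actions supported by $\pi$. For the other actions, rewrite it as
$$\tilde\pi^i_s(a)=\exp\big(\Psi_{s,i,a}(\tilde\pi,V)/\lambda\big).$$
Near $\pi$ and its values, these coordinates of $\Psi$ are negative. The right side therefore extends smoothly by zero to $\lambda\le0$. At $\lambda=0$, regularity makes the combined Jacobian nonsingular. The implicit function theorem gives $\lambda$-QREs $\pi_\lambda$ with $\pi_\lambda\to\pi_0=\pi$ as $\lambda\downarrow0$.

Let $\mathcal K_\lambda$ be the space of rewards whose advantages all vanish at every $\pi_\lambda$, $\pi\in\Pi_0$. It contains the null rewards. A member of $\mathcal K_0$ lies in $\mathcal R(\Pi_0)$, so it satisfies (2). Evaluating at unsupported actions shows that all its factors are zero. Thus $\mathcal K_0$ is exactly the space of null rewards. The rank of a linear system cannot decrease under a sufficiently small perturbation, so the same holds for $\mathcal K_\lambda$ when $\lambda$ is small.

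If all $\pi_\lambda$ are QREs of $\hat R$, subtracting the two versions of (1) gives $\hat R-R\in\mathcal K_\lambda$. Conversely, adding a null reward preserves (1), once its value function is added to $V$. ∎

## E Proofs of Section 4

*Proof of Theorem 4.1.* The displayed rewards satisfy (2), so they are feasible. For the converse, fix a player and drop its index. If $S=1$, identity (2) says that $\hat R-\alpha R$ does not depend on the player's own action. This is (a).

For (b), let $s$ be one of the two states in the definition of responsiveness, and put $\Delta=\hat R-\alpha(s)R$. Whenever the opponents play $b_s$ at $s$, identity (2) gives
$$\big(e_s-\gamma P(s,a,b_s)\big)V^\pi_\Delta=\Delta(s,a,b_s)\qquad\text{for all }a.$$
The row vectors on the left span $\mathbb R^{\mathcal S}$: their differences span the vectors of sum zero, and each has sum $1-\gamma$. Hence $V_\Delta^\pi$ equals one fixed vector $\Phi$ for all these policies.

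Let such a policy play an arbitrary joint action $\mathbf a$ at a state $s'\ne s$. Its Bellman equation reads
$$\Delta(s',\mathbf a)=\Phi(s')-\gamma P(s',\mathbf a)\Phi.\tag{14}$$
Uniqueness in (13) gives $\alpha(s')=\alpha(s)$. The second responsive state therefore yields the same $\Delta$. It also yields the same $\Phi$, by considering a policy that uses the specified opponents' actions at both states. So (14) holds at $s$ as well. ∎

*Proof of Corollary 4.2.* Apply Theorem 4.1 in both environments. Almost surely, $R^i$ lies outside the sum of the two shaping spaces, which is a fixed space of dimension at most $2S$. The two scale factors are therefore equal, and so are the two shaping terms. Since $P,P'$ are distinguishing, this common term is constant.

For QREs, Theorem 3.6 makes $\hat R-R$ null in both environments. It is then feasible with factors zero, and the same argument shows that each $\hat R^i-R^i$ is constant. ∎

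## F Technical Results

**Lemma F.1 (Kac–Rice).** *Let $F$ be a polynomial map with jointly Gaussian coefficients, from an open set $\Omega\subset\mathbb R^d$ to $\mathbb R^d$. Write $p_\omega$ for the density of $F(\omega)$ when it exists.*

*(a) If $F(\omega)$ has nonsingular covariance for every $\omega$, the expected number of nonsingular zeros is*
$$\int_\Omega p_\omega(0)\,\mathbb E\big[|\det\mathrm dF(\omega)|\ \big|\ F(\omega)=0\big]\,d\omega.$$

*(b) Suppose that the covariance is nonsingular for almost every $\omega$. Let $O\subseteq\Omega$ be a jointly measurable random open set, and let $\varepsilon>0$. The expected number of nonsingular zeros in $O$ is at most*
$$\sup_{\|u\|_\infty\le\varepsilon}\int_\Omega p_\omega(u)\,\mathbb E\big[|\det\mathrm dF(\omega)|\,\mathbf 1_{\omega\in O}\ \big|\ F(\omega)=u\big]\,d\omega.$$

*Proof.* Part (a) follows from Theorem 6.2 and Proposition 6.5 of Azaïs and Wschebor [2009]. For (b), the inverse function theorem bounds the number of nonsingular zeros in $O$ by
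$$\liminf_{\delta\downarrow0}\,(2\delta)^{-d}\int_O|\det\mathrm dF|\,\mathbf 1_{\|F\|_\infty<\delta}\,d\omega.$$
Take expectations, and apply Fatou's lemma and Tonelli's theorem. ∎

**Lemma F.2 (Bertini–Krull; see Schinzel, 2000, Chapter 3).** *Let $f_1,\dots,f_t$ be complex polynomials with no common factor, whose ratios generate a field of transcendence degree at least two over $\mathbb C$. Then $\sum_ic_if_i$ is irreducible for all $c$ outside a proper algebraic subset of $\mathbb C^t$. In particular, it is irreducible for almost every real $c$.*

**Lemma F.3.** *Fix $r$ and $c>0$, and let $k\ge r$. Let $B$ be a square matrix of order $k+r-1$ with independent Gaussian rows of arbitrary means. Suppose that each of the first $r-1$ rows has variance at least $c\|h\|^2$ in all directions $h$ of some $(k-1)$-dimensional subspace. Suppose that the other $k$ rows satisfy this bound in all directions. Then*
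$$\mathbb E|\det B|^{-1/2}\le e^{O(k)}(k!)^{-1/4}.$$

*Proof.* The absolute determinant is the product of the distances of the rows from the spans of the preceding rows. Condition on the preceding rows. The next distance is at least the norm of a projection onto a subspace that is orthogonal to those rows and on which the variance bound holds. We can take this subspace to have dimension one for the first $r-1$ rows, and dimensions $k,k-1,\dots,1$ for the others.

A Gaussian vector in $\mathbb R^j$ with covariance at least $c\,\mathrm{Id}$ is $\sqrt c\,g$ plus an independent shift, with $g$ standard. A shift does not increase the Gaussian measure of a centered ball. The norm of this vector therefore has moment of order $-1/2$ at most $c^{-1/4}\mathbb E\|g\|^{-1/2}=O(j^{-1/4})$. Multiplying these conditional bounds proves the lemma. ∎
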